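# Minimax Transfer Bounds for Multitask Deep Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation is trained on $T$ source tasks with $n$ examples each. It is then frozen and combined with a norm-bounded linear or kernel head on a new task from the same environment. For a class of $e^S$ networks, the classical excess-risk guarantee has order $n^{-1/2}+\sqrt{S/T}$, and the second term is commonly regarded as unavoidable without task diversity. We show that, for convex Lipschitz losses, the worst-case minimax rate is

$$
\min\left\{1,\ \frac1{\sqrt n}+\sqrt{\frac{S}{nT}}+\min\left\{\frac ST,\sqrt{\frac{\rho}{T}}\right\}\right\},
$$

up to a factor $\sqrt{\log(1+T)}$ on the last square root. Here $\rho\in[1,\infty]$ measures how much the input distributions of the tasks differ. For arbitrary environments, this gives the fast agnostic rate $n^{-1/2}+S/T$, sharp up to constants. For a common input distribution, $\widetilde O(\varepsilon^{-2})$ tasks suffice, whatever the capacity of the networks and the dimension of their features. Both estimators concatenate networks without increasing the feature norm or the head norm. The second regularizes the von Neumann entropy of the associated Koopman operator. Concatenation is essential: even with a common input distribution, every rule that selects a single network can require $\varepsilon^{-4+o(1)}$ tasks.

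## 1 Introduction

How many tasks must a network be trained on before its features are useful for the next one? In the model of Baxter (2000), tasks are drawn independently from an unknown environment. If the representation class has logarithmic size $S$, the standard analyses ask for about $S/\varepsilon^2$ tasks to reach excess risk $\varepsilon$ (Baxter, 2000; Maurer et al., 2016). For a deep network, $S$ is of the order of the parameter count, and more examples per task do not reduce this requirement. Later work avoids this "$1/\sqrt T$ barrier" by assuming a well-specified model and diverse source tasks (Du et al., 2021; Tripuraneni et al., 2020).

Mohammadigohari et al. (2026) treat a multitask network as a Koopman operator acting on a vector-valued reproducing kernel Hilbert space (RKHS) of heads. They bound the estimation error on a target task once a shared operator has been learned. Their bound leaves the approximation error of that operator uncontrolled, and this error decides whether transfer succeeds. We address two questions. How small can it be made without diversity or realizability? Which property of the Koopman operator should be regularized to achieve this?

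*Concatenation viewpoint.* Place several networks side by side and scale them by the square roots of probability weights. The resulting feature map obeys the original norm bound, so a new head is no harder to fit. On every task, its improvement over the zero predictor is at least the *quadratic* mean of the improvements of its components. The gap between quadratic and arithmetic means supplies curvature at the task level, even when the loss has none.

*Koopman viewpoint.* As a map from the head space into $L^2$ of the input distribution, the Koopman operator of any measurable network is Hilbert–Schmidt. The best risk on a task is Lipschitz in the square root of its Gram operator, and von Neumann entropy is strongly convex in the same geometry. Entropy regularization therefore makes the representation stable when a task is added, with no dependence on depth, width, rank, or feature dimension.

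**Contributions.**

- **Fast agnostic transfer.** For every environment, we obtain excess risk $O(n^{-1/2}+S/T)$ (Theorem 1).
- **A task count free of capacity and dimension.** Koopman entropy regularization achieves $O(n^{-1/2}+\sqrt{S/(nT)}+\sqrt{\rho\log(1+T)/T})$. The network class is charged only against the total number of examples (Theorem 2).
- **Matching lower bounds.** Every term is necessary, even for learners that may output any unit-norm feature map (Theorem 3).
- **Suboptimality of selecting one network.** A construction from Reed–Muller codes forces excess risk $T^{-1/4-o(1)}$ on every selection rule, including multitask empirical risk minimization, when $\rho=1$ (Theorem 4).

## 2 Related Work

**Learning to learn.** Baxter (2000) and Maurer et al. (2016) prove uniform bounds whose leading term is a representation complexity divided by $\sqrt T$. The latter explain this order through tasks supported on single points, for which selecting a representation reduces to ordinary learning from $T$ examples. Alquier et al. (2017) obtain the same order with exponential weights over representations. Faster task-level rates are known for learning initializations (Khodak et al., 2019) and priors of Gibbs algorithms (Riou et al., 2023). The latter is the closest precedent for Theorem 1, but it concerns the free energy of a randomized learner, whereas our predictor is a bounded head on frozen features. Aliakbarpour et al. (2024) reduce improper metalearning to multitask learning. Their improper learner need not produce a frozen feature map.

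**Task diversity.** Du et al. (2021) and Tripuraneni et al. (2020) obtain rates governed by $nT$ under diversity assumptions. Xu and Tewari (2021) show that diversity can require exponentially many tasks for nonlinear heads. Cai et al. (2026) give sharp rates for estimating a shared linear subspace. Our results allow arbitrary nonlinear representations and arbitrary label distributions.

**Koopman formulations.** Hashimoto et al. (2024) and Mohammadigohari et al. (2026) bound Koopman operators between RKHSs layer by layer, obtaining determinant factors for full-rank weights. Chemlal et al. (2026) study shared networks for conditional mean operators. We use the operator of the whole network, and determinants enter through its spectrum.

**Aggregation and entropy regularization.** Convexity in the kernel is classical (Lanckriet et al., 2004; Argyriou et al., 2008) and underlies learning-to-learn algorithms for linear representations (Denevi et al., 2018; Bullins et al., 2019). We also use progressive mixtures (see Juditsky et al., 2008), stability (Bousquet and Elisseeff, 2002), and von Neumann regularization (Tsuda et al., 2005). Kim et al. (2023) study von Neumann entropy empirically as a regularizer for deep features. Lemma A.2 is a relative-entropy version of the multiple-kernel bound of Cortes et al. (2010). Theorem 4 combines local decoding (see Yekhanin, 2012) with the parity relaxation of Feldman et al. (2005).

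## 3 Preliminaries

### 3.1 Notation and function spaces

The input and label spaces $\mathcal X,\mathcal Y$ are standard Borel, and all Hilbert spaces are real and separable. The letters $c,C$ denote positive absolute constants, and $[d]=\{1,\dots,d\}$.

A *representation* is a measurable map $h$ from $\mathcal X$ into the unit ball of a Hilbert space $\mathcal E$, of any dimension. Fix $B>0$ and a nonzero output-coupling matrix $\mathbf M\succeq0$ of size $m\times m$. The predictors available on top of $h$ are

$$
\mathcal F(h)=\{x\mapsto \mathbf M^{1/2}Wh(x):\ W:\mathcal E\to\mathbb R^m,\ \|W\|_{\rm HS}\le B\}.
$$

This includes kernel heads. Let $\phi$ be any network and $k$ a kernel normalized by $k(z,z)\le1$. For $h(x)=k(\cdot,\phi(x))$, the class $\mathcal F(h)$ consists of the functions $g\circ\phi$ with $g$ in the radius-$B$ ball of the RKHS of $k\mathbf M$.

**Assumption 1 (Loss).** The loss $\ell(y,\cdot)$ is convex and $L_\ell$-Lipschitz on $\mathbb R^m$ for every $y$. It is measurable in $y$, and $\ell(\cdot,0)$ is bounded.

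This assumption holds throughout. Put

$$
\Lambda_0=L_\ell B\sqrt{\|\mathbf M\|},\qquad \Lambda=L_\ell B\sqrt{\operatorname{Tr}\mathbf M}.
$$

### 3.2 Environments and transfer risk

A task is a distribution $\mu$ on $\mathcal X\times\mathcal Y$, and an environment $\eta$ is a distribution on tasks. Define

$$
R_\mu(f)=\mathbb E_\mu\,\ell(Y,f(X)),\qquad
L(h,\mu)=\min_{f\in\mathcal F(h)}R_\mu(f),\qquad
L(h)=\mathbb E_{\mu\sim\eta}L(h,\mu).
$$

The minimum exists by convexity and weak compactness. Source tasks $\mu_1,\dots,\mu_T$ are drawn independently from $\eta$. The learner sees $n$ independent examples from each, with empirical measures $\widehat\mu_1,\dots,\widehat\mu_T$.

Let $\mathcal H$ be a finite class of representations, let $S\ge\max\{1,\log|\mathcal H|\}$, and set $L^\star=\min_{h\in\mathcal H}L(h)$. Continuously parameterized networks are treated in Corollary 1.

Suppose that $h$ is frozen and $\widehat f$ minimizes the empirical risk over $\mathcal F(h)$ on $n$ examples from a new task $\mu\sim\eta$. Lemma A.2(a) gives

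$$
\mathbb E R_\mu(\widehat f)\le L(h)+3\Lambda/\sqrt n. \tag{1}
$$

It therefore suffices to bound $L$ at the learned representation.

### 3.3 Koopman representation and concatenation

For a probability vector $\pi$ on $\mathcal H$, define the *concatenation*

$$
h_\pi(x)=\big(\sqrt{\pi_h}\,h(x)\big)_{h\in\mathcal H}.
$$

It satisfies $\|h_\pi(x)\|\le1$, so it is again a representation. We write $\mathcal F(\pi)$, $L(\pi,\mu)$, and $L(\pi)$ for the corresponding objects. The head radius remains $B$.

For a probability measure $Q$ on $\mathcal X$, the Koopman operator of $h$ and its Gram operator are

$$
\mathcal K_h:\mathcal E\to L^2(Q),\qquad (\mathcal K_hw)(x)=\langle w,h(x)\rangle,\qquad \Sigma_h=\mathcal K_h\mathcal K_h^*.
$$

For kernel heads, $\mathcal K_hg=g\circ\phi$. We always have $\operatorname{Tr}\Sigma_h=\int\|h\|^2\,dQ\le1$. The Gram operator of $h_\pi$ is $\Sigma_\pi=\sum_h\pi_h\Sigma_h$.

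## 4 A Fast Transfer Bound for Arbitrary Environments

Define probability vectors

$$
\pi^t_h\ \propto\ \exp\Big(-\frac1{\Lambda_0}\sum_{j=1}^tL(h,\widehat\mu_j)\Big)\quad(0\le t\le T),
\qquad
\bar\pi=\frac1{T+1}\sum_{t=0}^T\pi^t.
$$

**Theorem 1 (Fast agnostic transfer).** *For every environment,*

$$
\mathbb E L(\bar\pi)-L^\star\le\frac{\Lambda_0S}{T+1}+\frac{3\Lambda}{\sqrt n}.
$$

The required number of tasks thus falls from order $S/\varepsilon^2$ to order $S/\varepsilon$. No noise condition or strong convexity is needed; the hinge and absolute losses are covered.

A concatenation may involve every member of $\mathcal H$, but it can be replaced by a small one.

**Proposition 1 (Finite-width realization).** *Draw $h_1,\dots,h_J$ independently from $\pi$, and put $\widetilde h=J^{-1/2}(h_1,\dots,h_J)$. Then*

$$
\mathbb E L(\widetilde h)\le L(\pi)+\Lambda_0\,\frac{4+\log J}{\sqrt J}.
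$$

Hence $\widetilde O(\Lambda_0^2/\varepsilon^2)$ parallel copies of the original architecture suffice, for this estimator and the next.

## 5 The Koopman Entropy Bound

### 5.1 Entropy-regularized multitask learning

**Assumption 2 (Input overlap).** For a reference probability measure $Q$, almost every task has an input marginal with density $p_\mu$ with respect to $Q$, and

$$
\mathbb E_{\mu\sim\eta}\int p_\mu^2\,dQ\le\rho.
$$

A common input distribution gives $\rho=1$. Nothing is assumed about the labels.

For a positive trace-class operator $\Sigma$, define

$$
\Omega(\Sigma)=\operatorname{Tr}\varphi(\Sigma),\qquad
\varphi(x)=\Big(x+\frac1T\Big)\log(1+Tx)-x.
$$

This is a stabilized negative von Neumann entropy. It can also be written as

$$
\Omega(\Sigma)=\int_{1/T}^\infty\Big[\frac{\operatorname{Tr}\Sigma}{s}-\log\det\Big(I+\frac\Sigma s\Big)\Big]ds.
$$

At fixed trace, it favors Koopman operators with large stabilized determinants. Let $\pi^0$ be uniform on $\mathcal H$, and define

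$$
\widehat\pi=\operatorname*{argmin}_\pi\ \sum_{t=1}^TL(\pi,\widehat\mu_t)+\lambda\,\Omega(\Sigma_\pi)+\tau\,{\rm KL}(\pi\|\pi^0), \tag{2}
$$

where

$$
\lambda=\Lambda_0\sqrt{\frac{\rho T}{\log(1+T)}},\qquad \tau=11\Lambda\sqrt{\frac{T}{nS}}.
$$

The objective is continuous and strictly convex, so the minimizer exists and is unique.

**Theorem 2 (Koopman entropy bound).** *Under Assumption 2,*

$$
\mathbb E L(\widehat\pi)-\min_\pi L(\pi)
\le5\Lambda_0\sqrt{\frac{\rho\log(1+T)}{T}}
+22\Lambda\left(\sqrt{\frac S{nT}}+\frac1{\sqrt n}\right).
$$

*If all tasks have the same unknown input distribution, one may take $\rho=1$ and compute $\Sigma_\pi$ from the empirical measure of $N$ independent unlabeled inputs. This adds at most $32\Lambda\sqrt{S/N}$ to the bound.*

The benchmark $\min_\pi L(\pi)$ is at most $L^\star$. For $n\ge2$, the unlabeled inputs can be obtained by setting aside half of each source sample, which changes only the constants.

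### 5.2 Deep networks with real parameters

**Corollary 1 (Parameterized networks).** *Let $h_\vartheta$, $\vartheta\in[-1,1]^P$, be representations such that*

$$
\sup_x\|h_\vartheta(x)-h_{\vartheta'}(x)\|\le A\|\vartheta-\vartheta'\|_\infty,\qquad A\ge2.
$$

*Applied to a parameter grid, Theorems 1 and 2 hold with $S=P\log(1+AT)$, benchmark $\inf_\vartheta L(h_\vartheta)$, and an additional error $\Lambda_0/T$.*

For bounded $\Lambda$, excess risk $\varepsilon$ is therefore attained with

$$
T=\widetilde O\big(\min\{P/\varepsilon,\ \rho/\varepsilon^2\}\big),\qquad
n=\widetilde O\big((1+P/T)/\varepsilon^2\big).
$$

The weight matrices may be rank deficient, and the activations need not be smooth or invertible.

## 6 Minimax Optimality

### 6.1 Lower bounds for all frozen representations

Take $m=\mathbf M=B=1$, labels in $\{\pm1\}$, and the hinge loss. A *frozen-feature learner* first uses the source data to output any representation $\widehat h$, in any Hilbert space. It then receives $n$ examples from a new task $\mu\sim\eta$ and chooses $\widehat f\in\mathcal F(\widehat h)$ by any rule. Define

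$$
\mathfrak M(n,T,S,\rho)=\sup_{\mathcal X,\mathcal H,Q}\ \inf_{\text{learner}}\ \sup_\eta\ \big[\mathbb E R_\mu(\widehat f)-L^\star\big].
$$

Here $|\mathcal H|\le e^S$ and $\eta$ satisfies Assumption 2. For $\rho=\infty$, the environment is unrestricted. Put

$$
r(n,T,S,\rho)=\min\left\{1,\ \frac1{\sqrt n}+\sqrt{\frac S{nT}}+\min\Big\{\frac ST,\sqrt{\frac\rho T}\Big\}\right\}.
$$

**Theorem 3 (Minimax rate).** *For all $n,T\ge1$, $S\ge5$, and $\rho\in[1,\infty]$,*

$$
c\,r(n,T,S,\rho)\le\mathfrak M(n,T,S,\rho)\le C\,r\big(n,T,S,\rho\log(1+T)\big).
$$

*In particular, $\mathfrak M(n,T,S,\infty)\asymp\min\{1,n^{-1/2}+S/T\}$.*

### 6.2 The cost of selecting one network

**Theorem 4 (Lower bound for selection rules).** *Take $m=\mathbf M=B=1$ and the absolute loss with labels in $[-1,1]$. For every $T\ge16$, there are a finite input space, a distribution $Q$, and a class $\mathcal H$ of $4^T$ representations with the following property. For every possibly randomized rule that outputs $\widehat h\in\mathcal H$, some environment with common input distribution $Q$ satisfies*

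$$
\mathbb E L(\widehat h)-L^\star\ge T^{-1/4}\exp\big(-C\sqrt{\log T}\,\log\log T\big).
$$

*This holds even if the rule is given the source distributions exactly.*

On the same instances, estimator (2) has excess risk $O(\sqrt{\log T/T})$ once $n\ge T$.

## 7 Limitations

The bounds hold in expectation and require a convex loss. They are statistical results: sampling from $\bar\pi$ or solving (2) over a deep architecture may be computationally hard. Theorem 2 uses a known bound on $\rho$, and a known reference measure when the input marginals differ.

The lower bounds concern scalar outputs and learners with the same feature and head norm budgets as the benchmark. A factor $\sqrt{\log T}$ remains open in the term $\sqrt{\rho/T}$. Concatenation increases the feature dimension, although Proposition 1 limits the increase.

## 8 Conclusion

We determined the minimax rate of learning to learn with norm-bounded heads, up to constants for arbitrary environments and up to $\sqrt{\log T}$ under input overlap. The classical $\sqrt{S/T}$ term comes from selecting a single network, and concatenation reduces it to $S/T$. When inputs overlap, regularizing the spectrum of the Koopman operator removes both network capacity and feature dimension from the required number of tasks.

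## Appendix A. Proofs for the Fast Transfer Bound

Subtracting $\ell(y,0)$ from the loss changes neither estimator nor any excess risk. In Appendices A and B we therefore assume $\ell(y,0)=0$. Every admissible predictor satisfies $L_\ell\|f(x)\|\le\Lambda_0$, so $-\Lambda_0\le L(h,\mu)\le0$. We repeatedly use

$$
\mathbb E L(h,\widehat\mu)\le L(h,\mu)\qquad\text{for fixed }h,\mu, \tag{3}
$$

which follows by evaluating the empirical risk at a population minimizer.

### A.1 Structure of concatenations

**Lemma A.1 (Quadratic-mean inequality).** *The set $\{(\pi,f):f\in\mathcal F(\pi)\}$ is convex, and $L(\cdot,\mu)$ is convex and continuous. With $G_h=-L(h,\mu)$,*

$$
-L(\pi,\mu)\ \ge\ \Big(\sum_h\pi_hG_h^2\Big)^{1/2}\ \ge\ \Lambda_0\log\sum_h\pi_he^{G_h/\Lambda_0}. \tag{4}
$$

*Proof.* Write a head on $h_\pi$ in blocks $(W_h)$, and put $V_h=\sqrt{\pi_h}W_h$. Then $\mathcal F(\pi)$ consists of the functions $\mathbf M^{1/2}\sum_hV_hh$ with

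$$
\sum_h\|V_h\|_{\rm HS}^2/\pi_h\le B^2,
$$

where $V_h=0$ if $\pi_h=0$. This constraint is jointly convex in $(\pi,V)$, which proves both convexity claims. Continuity follows from $\|h_\pi(x)-h_{\pi'}(x)\|\le\|\sqrt\pi-\sqrt{\pi'}\|_2$. Normalizing the blocks gives

$$
\mathcal F(\pi)=\Big\{\sum_h\pi_h\xi_hf_h:\ f_h\in\mathcal F(h),\ \xi_h\ge0,\ \sum_h\pi_h\xi_h^2\le1\Big\}. \tag{5}
$$

Let $\Gamma=(\sum_h\pi_hG_h^2)^{1/2}$. The case $\Gamma=0$ is immediate. Otherwise, take $f_h$ optimal in $\mathcal F(h)$ and $\xi_h=G_h/\Gamma$. By Cauchy–Schwarz, $\sum_h\pi_h\xi_h\le1$. Assign the remaining weight to the zero function, whose risk is zero. Convexity yields

$$
L(\pi,\mu)\le\sum_h\pi_h\xi_hR_\mu(f_h)=-\Gamma.
$$

The function $v\mapsto e^{\sqrt v}$ is concave on $[0,1]$, since its second derivative is $e^{\sqrt v}(\sqrt v-1)/(4v^{3/2})$. Jensen's inequality at $v_h=G_h^2/\Lambda_0^2$ gives the second inequality in (4). ∎

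### A.2 A common deviation estimate

Fix a task $\mu$ and an $n$-sample with empirical measure $\widehat\mu$. Put $Z(\mathcal F)=\sup_{f\in\mathcal F}(R_\mu(f)-R_{\widehat\mu}(f))$.

**Lemma A.2 (Within-task deviation).** *Fix a representation $h$ and a probability vector $\pi'$. Let $\mathcal F_r$ be the union of the classes $\mathcal F(\pi)$ with ${\rm KL}(\pi\|\pi')\le r$. Then:*

*(a) $\mathbb EZ(\mathcal F(h))\le3\Lambda/\sqrt n$.*

*(b) $\mathbb EZ(\mathcal F_r)\le4\sqrt2\,\Lambda\sqrt{(r+1)/n}$.*

*(c) For any sample-dependent $\pi$, $\ \mathbb EZ(\mathcal F(\pi))\le11\Lambda\sqrt{(1+\mathbb E\,{\rm KL}(\pi\|\pi'))/n}$.*

*Proof.* For $L_\ell$-Lipschitz functions $\psi_i$, the vector-contraction inequality (Maurer, 2016) states that

$$
\mathbb E\sup_f\sum_i\epsilon_i\psi_i(f(x_i))\le\sqrt2L_\ell\,\mathbb E\sup_f\sum_i\langle\boldsymbol\sigma_i,f(x_i)\rangle,
$$

where the $\epsilon_i$ and the coordinates of $\boldsymbol\sigma_i\in\{\pm1\}^m$ are independent uniform signs. With symmetrization, this gives

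$$
\mathbb EZ(\mathcal F)\le\frac{2\sqrt2L_\ell}{n}\,\mathbb E\sup_{f\in\mathcal F}\sum_i\langle\boldsymbol\sigma_i,f(X_i)\rangle. \tag{6}
$$

Put $U_h=\|\sum_i\mathbf M^{1/2}\boldsymbol\sigma_i\otimes h(X_i)\|_{\rm HS}$ and $v=n\operatorname{Tr}\mathbf M$. For $\mathcal F(h)$, the supremum in (6) equals $BU_h$, and $\mathbb EU_h^2\le v$. This proves (a).

For $\mathcal F(\pi)$, the supremum equals $B(\sum_h\pi_hU_h^2)^{1/2}$. Conditionally on the inputs, $U_h$ is the norm of a Rademacher sum of vectors $a_j$ with $\sum_j\|a_j\|^2\le v$. Let $g$ be a standard Gaussian vector on their span. Then

$$
\mathbb Ee^{U_h^2/(4v)}
=\mathbb E_g\prod_j\cosh\frac{\langle g,a_j\rangle}{\sqrt{2v}}
\le\mathbb E_g\exp\sum_j\frac{\langle g,a_j\rangle^2}{4v}\le\sqrt2.
$$

The last step is Jensen's inequality with weights $\|a_j\|^2/v$. When ${\rm KL}(\pi\|\pi')\le r$, the variational formula for relative entropy gives

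$$
\sum_h\pi_hU_h^2\le4v\Big(r+\log\sum_h\pi'_he^{U_h^2/(4v)}\Big).
$$

The right side has expectation at most $4v(r+1)$. Together with (6), this proves (b).

Changing one example changes $Z_r=Z(\mathcal F_r)$ by at most $2\Lambda/n$. Define

$$
\Xi=\sup_{r=1,2,\dots}\big(\sqrt n\,(Z_r-\mathbb EZ_r)/\Lambda-2\sqrt r\big)_+.
$$

McDiarmid's inequality gives $\mathbb P(\Xi>t)\le e^{-t^2/2}\sum_{r\ge1}e^{-2r}$, so $\mathbb E\Xi\le1$. By (b), $Z_r\le\Lambda(10\sqrt r+\Xi)/\sqrt n$ for all integers $r\ge1$ simultaneously. Take $r=\lfloor{\rm KL}(\pi\|\pi')\rfloor+1$ and apply Jensen's inequality to obtain (c). ∎

### A.3 Proof of Theorem 1

Introduce an independent task $\mu_{T+1}$ and its sample. Put

$$
G_t(h)=-L(h,\widehat\mu_t),\qquad \Gamma_t(\pi)=\Big(\sum_h\pi_hG_t(h)^2\Big)^{1/2}.
$$

Let $h^\star$ attain $L^\star$. By (4) and telescoping,

$$
\sum_{t=1}^{T+1}\Gamma_t(\pi^{t-1})
\ge\Lambda_0\log\Big(\frac1{|\mathcal H|}\sum_he^{\sum_{t\le T+1}G_t(h)/\Lambda_0}\Big)
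\ge\sum_{t=1}^{T+1}G_t(h^\star)-\Lambda_0S.
$$

The vector $\pi^{t-1}$ depends only on the first $t-1$ samples, so $\mathbb E\Gamma_t(\pi^{t-1})=\mathbb E\Gamma_{T+1}(\pi^{t-1})$. Concavity of $\Gamma_{T+1}$, together with (3) and (4), gives

$$
\mathbb EL(\bar\pi,\widehat\mu_{T+1})\le-\mathbb E\Gamma_{T+1}(\bar\pi)\le L^\star+\frac{\Lambda_0S}{T+1}.
$$

Finally, $\bar\pi$ is independent of the last task and sample. Lemma A.2(a) therefore gives $\mathbb EL(\bar\pi)\le\mathbb EL(\bar\pi,\widehat\mu_{T+1})+3\Lambda/\sqrt n$. ∎

### A.4 Proof of Proposition 1

Fix $\mu$, and write an optimal $f\in\mathcal F(\pi)$ as in (5). For $f_J=J^{-1}\sum_j\xi_{h_j}f_{h_j}$, a variance calculation gives $L_\ell\,\mathbb E\|f_J(x)-f(x)\|\le\Lambda_0/\sqrt J$ at every $x$.

It remains to restore the head constraint. Let $\xi$ have the law of $\xi_h$ under $\pi$. Let $w$ be the $1$-Wasserstein distance between this law and the empirical law of the $\xi_{h_j}$. Given the draws, couple a uniform index $j$ with $\xi$ so that $\mathbb E|\xi_{h_j}-\xi|=w$, and put $\xi'_j=\mathbb E[\xi\mid j]$. Then

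$$
\frac1J\sum_j(\xi'_j)^2\le1,\qquad \frac1J\sum_j|\xi'_j-\xi_{h_j}|\le w.
$$

Thus $J^{-1}\sum_j\xi'_jf_{h_j}$ belongs to $\mathcal F(\widetilde h)$, and its risk exceeds that of $f_J$ by at most $\Lambda_0w$.

The distance $w$ is the integral of the absolute difference of the two tail functions. Since $p(t)=\mathbb P(\xi>t)\le\min\{1,t^{-2}\}$, splitting at $1$ and $\sqrt J$ gives

$$
\mathbb Ew\le\int_0^\infty\min\big\{\sqrt{p(t)/J},\,2p(t)\big\}\,dt\le\frac{3+\frac12\log J}{\sqrt J}.
$$

Add the two errors and average over $\mu$. ∎

## Appendix B. Proof of the Koopman Entropy Bound

### B.1 Geometry of the Gram operator

For positive operators $\Sigma,\Sigma'$ of trace at most one, define

$$
D(\Sigma,\Sigma')=\Omega(\Sigma)-\Omega(\Sigma')-\operatorname{Tr}[\varphi'(\Sigma')(\Sigma-\Sigma')].
$$

Since $\varphi(0)=0$ and $\varphi'(x)=\log(1+Tx)$,

$$
0\le\Omega(\Sigma)\le\log(1+T). \tag{7}
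$$

**Lemma B.1 (Entropy controls square roots).** *We have $D(\Sigma,\Sigma')\ge0$ and, in operator norm,*

$$
\|\Sigma^{1/2}-\Sigma'^{1/2}\|\le\sqrt{D(\Sigma,\Sigma')}+T^{-1/2}.
$$

*Proof.* We follow the usual proof of Klein's inequality. Put $\delta=1/T$. Choose orthonormal eigenbases $(u_i)$ and $(v_j)$ of $\Sigma+\delta I$ and $\Sigma'+\delta I$, with eigenvalues $a_i$ and $b_j$. Every trace defining $D$ converges absolutely. Expanding these traces gives

$$
D(\Sigma,\Sigma')=\sum_{i,j}\langle u_i,v_j\rangle^2\big[a_i\log(a_i/b_j)-a_i+b_j\big].
$$

Because $\log(a/b)\ge2(1-\sqrt{b/a})$, the bracket is at least $(\sqrt{a_i}-\sqrt{b_j})^2$. Hence

$$
D(\Sigma,\Sigma')\ge\|(\Sigma+\delta I)^{1/2}-(\Sigma'+\delta I)^{1/2}\|_{\rm HS}^2.
$$

The operator $(\Sigma+\delta I)^{1/2}-\Sigma^{1/2}$ lies between $0$ and $\sqrt\delta I$, as does its analogue for $\Sigma'$. Their difference therefore has norm at most $\sqrt\delta$. ∎

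Nonnegativity of $D$ also shows that $\Omega$ is convex and Lipschitz in trace norm.

**Lemma B.2 (Transport of heads).** *For every $f\in\mathcal F(\pi)$ there is $f'\in\mathcal F(\pi')$ such that*

$$
L_\ell\|f-f'\|_{L^2(Q)}\le\Lambda_0\|\Sigma_\pi^{1/2}-\Sigma_{\pi'}^{1/2}\|.
$$

*Consequently,*

$$
L(\pi',\mu)-L(\pi,\mu)\le\Lambda_0\|p_\mu\|_{L^2(Q)}\Big(\sqrt{D(\Sigma_\pi,\Sigma_{\pi'})}+T^{-1/2}\Big). \tag{8}
$$

*Proof.* Polar decomposition gives partial isometries $U,U'$ with $\mathcal K_{h_\pi}=\Sigma_\pi^{1/2}U$ and $\mathcal K_{h_{\pi'}}U'^*=\Sigma_{\pi'}^{1/2}$. Let $w_1,\dots,w_m$ be the rows of a head defining $f$. Define $f'$ by the rows $w'_j=U'^*Uw_j$. Then $\|w'_j\|\le\|w_j\|$ and

$$
\mathcal K_{h_\pi}w_j-\mathcal K_{h_{\pi'}}w'_j=(\Sigma_\pi^{1/2}-\Sigma_{\pi'}^{1/2})Uw_j.
$$

Summing squared norms and applying $\mathbf M^{1/2}$ proves the first claim. For (8), take $f$ optimal and use

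$$
R_\mu(f')-R_\mu(f)\le L_\ell\int\|f-f'\|\,p_\mu\,dQ,
$$

followed by Cauchy–Schwarz and Lemma B.1. ∎

### B.2 Growth of the regularized objective

Write $\Psi(\pi)=\lambda\Omega(\Sigma_\pi)+\tau{\rm KL}(\pi\|\pi^0)$.

**Lemma B.3 (Growth at a minimizer).** *Let $F$ be finite and convex on the simplex, and let $\pi'$ minimize $F+\Psi$. For every $\pi$,*

$$
(F+\Psi)(\pi)-(F+\Psi)(\pi')\ge\lambda D(\Sigma_\pi,\Sigma_{\pi'})+\tau{\rm KL}(\pi\|\pi').
$$

*Proof.* Put $\pi_s=(1-s)\pi'+s\pi$ and consider difference quotients as $s\downarrow0$. The quotient for $F$ is at most $F(\pi)-F(\pi')$. From $D(\Sigma_{\pi'},\Sigma_{\pi_s})\ge0$,

$$
\frac{\Omega(\Sigma_{\pi_s})-\Omega(\Sigma_{\pi'})}{s}\le\operatorname{Tr}[\varphi'(\Sigma_{\pi_s})(\Sigma_\pi-\Sigma_{\pi'})].
$$

By norm continuity of the functional calculus, the right side tends to $\Omega(\Sigma_\pi)-\Omega(\Sigma_{\pi'})-D(\Sigma_\pi,\Sigma_{\pi'})$. The quotient for relative entropy tends to

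$$
{\rm KL}(\pi\|\pi^0)-{\rm KL}(\pi'\|\pi^0)-{\rm KL}(\pi\|\pi')\in[-\infty,\infty).
$$

The quotient for $F+\Psi$ is nonnegative by minimality. Combining these facts proves the lemma. ∎

### B.3 Proof of Theorem 2 and its corollary

*Proof of Theorem 2.* Add an independent task $\mu=\mu_{T+1}$ with empirical measure $\widehat\mu$. Let $\pi^+$ minimize $\sum_{t\le T+1}L(\pi,\widehat\mu_t)+\Psi(\pi)$, with the same regularizer. Define

$$
d=\mathbb ED(\Sigma_{\pi^+},\Sigma_{\widehat\pi}),\qquad
k=\mathbb E\,{\rm KL}(\pi^+\|\widehat\pi),\qquad
\Delta=\mathbb EL(\widehat\pi)-\mathbb EL(\pi^+,\widehat\mu).
$$

*Stability.* Lemma B.3 and the minimality of $\pi^+$ give

$$
\lambda D(\Sigma_{\pi^+},\Sigma_{\widehat\pi})+\tau{\rm KL}(\pi^+\|\widehat\pi)\le L(\widehat\pi,\widehat\mu)-L(\pi^+,\widehat\mu).
$$

Taking expectations and using (3), we obtain

$$
\lambda d+\tau k\le\Delta. \tag{9}
$$

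Next, decompose

$$
\Delta=\mathbb E[L(\widehat\pi,\mu)-L(\pi^+,\mu)]+\mathbb E[L(\pi^+,\mu)-L(\pi^+,\widehat\mu)].
$$

By (8) and Cauchy–Schwarz, the first term is at most $\Lambda_0\sqrt\rho\,(\sqrt d+T^{-1/2})$. For the second, condition on the first $T$ samples and on $\mu$, and apply Lemma A.2(c) with $\pi'=\widehat\pi$. After Jensen's inequality, this bounds it by $11\Lambda\sqrt{(1+k)/n}$. The arithmetic–geometric mean inequality now yields

$$
\Delta\le\frac{\lambda d+\tau k}{2}+\frac{\Lambda_0^2\rho}{2\lambda}+\frac{121\Lambda^2}{2\tau n}+\Lambda_0\sqrt{\frac\rho T}+\frac{11\Lambda}{\sqrt n}.
$$

Together with (9), this gives

$$
\Delta\le\frac{\Lambda_0^2\rho}{\lambda}+\frac{121\Lambda^2}{\tau n}+2\Lambda_0\sqrt{\frac\rho T}+\frac{22\Lambda}{\sqrt n}. \tag{10}
$$

*Comparison with a fixed concatenation.* The minimizer $\pi^+$ is symmetric in the $T+1$ samples. For any fixed $\nu$, exchangeability, $\Psi\ge0$, (3), and (7) imply

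$$
\mathbb EL(\pi^+,\widehat\mu)=\frac1{T+1}\,\mathbb E\sum_{t=1}^{T+1}L(\pi^+,\widehat\mu_t)
\le L(\nu)+\frac{\lambda\log(1+T)+\tau S}{T}.
$$

Add (10) and substitute $\lambda$ and $\tau$. Since $2\le3\sqrt{\log(1+T)}$, the first assertion follows.

*Unknown common marginal.* Let $Q$ be the common marginal and $\widehat Q$ the empirical measure of the unlabeled inputs. By Lemma A.1, $\mathcal U=\bigcup_\pi\mathcal F(\pi)$ is convex. It is also symmetric, so $(f-f')/2\in\mathcal U$ for $f,f'\in\mathcal U$. Put

$$
Z_0=L_\ell\sup_{f,f'\in\mathcal U}\int\|f-f'\|\,d(Q-\widehat Q).
$$

Apply Lemma A.2(b) to the loss $L_\ell\|\cdot\|$, with $\pi'=\pi^0$ and $r=S\ge1$. It gives $\mathbb EZ_0\le16\Lambda\sqrt{S/N}$. Transporting heads in $L^2(\widehat Q)$ proves (8) with empirical Gram operators, with $\|p_\mu\|$ replaced by $1$, and with $Z_0$ added on the right. The remaining steps are unchanged, and (10) increases by $2\mathbb EZ_0$. ∎

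*Proof of Corollary 1.* A grid with $\lceil AT\rceil$ points per coordinate covers $[-1,1]^P$ within distance $1/(AT)$. Using the same head on two representations shows that $|L(h)-L(h')|\le\Lambda_0\sup_x\|h(x)-h'(x)\|$. ∎

## Appendix C. Proof of the Minimax Theorem

### C.1 Two elementary estimates

For odd $d$, $\sigma\in\{\pm1\}^d$, and uniform $x\in\{\pm1\}^d$, symmetry and Khintchine's inequality give

$$
\mathbb E[x_i\operatorname{sign}\langle\sigma,x\rangle]=\beta_d\sigma_i,\qquad
\beta_d=\frac{\mathbb E|x_1+\dots+x_d|}{d}\ge\frac1{\sqrt{2d}}. \tag{11}
$$

**Lemma C.1 (Posterior mean).** *Let $\sigma$ be uniform on $\{\pm1\}^D$. Given $\sigma$, let $Z$ consist of $N$ independent draws from $P_\sigma$. If $\chi^2(P_\sigma\|P_0)\le a$ for a fixed $P_0$ and all $\sigma$, then*

$$
\mathbb E\,\|\mathbb E[\sigma\mid Z]\|_2^2\le2Na.
$$

*Proof.* Suppose a law $\nu$ on the cube has mean $b$. The variational formula with test function $\langle b,\cdot\rangle$ gives

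$$
{\rm KL}(\nu\|{\rm unif})\ge\|b\|^2-\sum_i\log\cosh b_i\ge\|b\|^2/2.
$$

Apply this to the posterior and average. The left side becomes $I(\sigma;Z)\le N\,\mathbb E\,{\rm KL}(P_\sigma\|P_0)\le Na$. ∎

### C.2 Proof of Theorem 3

The upper bound follows from Theorems 1 and 2, equation (1), and the trivial bound $2$. We prove a lower bound for each of the three summands, truncated at one. All predictions lie in $[-1,1]$, where the hinge loss equals $1-yf(x)$. In particular,

$$
L(h,\mu)=1-\|\mathbb E_\mu[Yh(X)]\|.
$$

*The terms $\sqrt{S/(nT)}$ and $n^{-1/2}$.* Let $X$ be uniform on $[D]$, with $\mathbb E[Y\mid X=i]=\theta\sigma_i$ and $\sigma$ uniform. Let $\mathcal H$ consist of all sign-valued functions on $[D]$. Its optimal risk is $1-\theta$. By Lemma C.1 with $a=\theta^2$, any $[-1,1]$-valued predictor based on $N$ examples satisfies

$$
\mathbb E[Y\widehat f(X)]\le\theta\sqrt{2N\theta^2/D}.
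$$

For $\theta=\min\{1,\sqrt{D/(8N)}\}$, its expected excess risk is at least $\theta/2$.

First let the environment consist of this one task, with $D=\lfloor S\rfloor$ and $N=n(T+1)$. This gives $c\min\{1,\sqrt{S/(nT)}\}$. Next take $D=1$, and let every task have its own independent sign. Only the $n$ target examples carry information about the target sign, which gives $c/\sqrt n$. Both constructions have $\rho=1$.

*The task-level term.* Choose an integer $1\le K\le\rho$ and an odd integer $d\ge5$ with $Kd\le S$. Put

$$
\theta=\frac2{\sqrt d},\qquad p=\min\Big\{1,\frac{Kd^2}{200T}\Big\}.
$$

The input space has $K$ disjoint components. Component $j$ consists of a point $o_j$ and a copy of $\{\pm1\}^d$. Let $Q_j$ give mass $1/2$ to $o_j$ and spread the rest uniformly on the cube. Set $Q=K^{-1}\sum_jQ_j$.

For $i\in[d]$ and $\xi\in\{\pm1\}$, task $\mu_{j,i,\xi}$ has marginal $Q_j$. Its label is $1$ at $o_j$ and $\xi x_i$ at a cube point $x$. For $\sigma\in\{\pm1\}^{K\times d}$, the environment $\eta_\sigma$ chooses this task with probability

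$$
p\,\frac{1+\theta\sigma_{ji}\xi}{2Kd}.
$$

With probability $1-p$, it chooses a task with marginal $Q$ and independent uniform labels. Assumption 2 holds because $K\le\rho$.

Let $\mathcal H$ contain, for each $\sigma$, the scalar representation $h_\sigma$ equal to $1$ at each $o_j$ and to $\operatorname{sign}\langle\sigma_j,x\rangle$ on cube $j$. By (11), under $\eta_\sigma$,

$$
L^\star\le1-\frac p2(1+\theta\beta_d)\le1-\frac p2\Big(1+\frac{\sqrt2}{d}\Big). \tag{12}
$$

Draw $\sigma$ uniformly, and reveal to the learner the identities $Z$ of the source tasks. Given $Z$, the source samples and $\widehat h$ are independent of $\sigma$. Put $z_j=\widehat h(o_j)$ and $v_{ji}=\mathbb E_x[x_i\widehat h(x)]$, where $x$ is uniform on cube $j$. Bessel's inequality gives $\sum_i\|v_{ji}\|^2\le1$. Moreover,

$$
\|z_j+\xi v_{ji}\|\le\tfrac12\big(1+\|z_j+\xi v_{ji}\|^2\big)\le1+\xi\langle z_j,v_{ji}\rangle+\tfrac12\|v_{ji}\|^2.
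$$

Averaging under $\eta_\sigma$ yields

$$
L(\widehat h)\ge1-\frac p2\Big(1+\frac1{2d}+\frac{\theta}{Kd}\sum_{j,i}\sigma_{ji}\langle z_j,v_{ji}\rangle\Big).
$$

The array $(\langle z_j,v_{ji}\rangle)$ has Euclidean norm at most $\sqrt K$. The $\chi^2$ divergence of $\eta_\sigma$ from the environment with $\theta=0$ is $p\theta^2$. By Lemma C.1, the last term in parentheses therefore has expectation at most

$$
\frac{\theta}{d\sqrt K}\sqrt{2Tp\theta^2}\le\frac{0.4}{d}.
$$

Comparison with (12) shows that some $\eta_\sigma$ has expected excess risk at least

$$
\frac p{2d}\big(\sqrt2-0.9\big)\ge\frac14\min\Big\{\frac1d,\frac{Kd}{200T}\Big\}. \tag{13}
$$

This applies to the final predictor because $R_\mu(\widehat f)\ge L(\widehat h,\mu)$.

It remains to choose $K$ and $d$. Let $\varepsilon=\min\{1,S/T,\sqrt{\rho/T}\}$ and $N_0=\max\{5,\varepsilon T\}\le S$. Take $d$ to be the largest odd integer at most $\min\{N_0,5/\varepsilon\}$, and let $K=\min\{\lfloor\rho\rfloor,\lfloor N_0/d\rfloor\}$. Since $\rho/\varepsilon\ge\varepsilon T$,

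$$
Kd\ge\tfrac12\min\{\rho d,N_0\}\ge\tfrac5{14}\,\varepsilon T.
$$

Also $1/d\ge\varepsilon/5$, so (13) is at least $c\varepsilon$. ∎

## Appendix D. Proof of the Lower Bound for Selection Rules

We store $s^{2-o(1)}$ bits in a representation. Each bit is read by a task whose optimal risk changes by $s^{-1/2-o(1)}$ when the bit changes. The minimization over the head performs the decoding.

### D.1 A locally decodable code

Let $r\ge2$, $q=2^r$, $V=\mathbb F_q^r$, and $s=|V|=2^{r^2}$. Fix a nontrivial additive character $\chi:\mathbb F_q\to\{\pm1\}$. A *codeword* is a function $c=\chi\circ P$ on $V$, where $P$ is a polynomial of total degree at most $q-2$.

A univariate polynomial of degree at most $q-2$ sums to zero over $\mathbb F_q$. Enumerating the nonzero field elements as $t_1,\dots,t_{q-1}$, we obtain

$$
c(b)=\prod_{l=1}^{q-1}c(b+t_lv)\qquad(b,v\in V). \tag{14}
$$

Choose $A\subset\mathbb F_q$ of size $\lfloor(q-2)/r\rfloor+1$, and put $I=A^r$. By interpolation in each variable, every sign pattern on $I$ extends to a codeword. Moreover, $|I|\ge s/(2r)^r$.

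### D.2 Decoding by a convex program

Let $\omega=(u^0,\dots,u^r,z^1,\dots,z^{q-1})$ consist of $r+q$ vectors in $\mathbb R^V$, and set $z^0\equiv1$. Write $\operatorname{av}$ for the average over $v\in V$, and $e_j$ for the coordinate vectors of $V$. For $x\in\mathbb R^3$, define

$$
\psi(x)=\sum_\epsilon(\langle\epsilon,x\rangle-1)_+=\frac12\sum_\epsilon|\langle\epsilon,x\rangle-1|-2.
$$

Both sums run over the four sign vectors with $\epsilon_1\epsilon_2\epsilon_3=-1$. The equality holds because these vectors sum to zero. For a codeword $c$, a point $b\in V$, and a sign $\xi$, put

$$
\begin{aligned}
F_{c,b,\xi}(\omega)={}&(q-1)\Big[\operatorname{av}(1-cu^0)+\sum_{j=1}^r\operatorname{av}\big|u^j(v)-u^{j-1}(v+b_je_j)\big|\Big]\\
&+\sum_{l=1}^{q-1}\operatorname{av}\psi\big(z^{l-1}(v),u^r(t_lv),z^l(v)\big)+\operatorname{av}|z^{q-1}-\xi|.
\end{aligned}
$$

**Lemma D.1 (Exact decoding).** *The minimum of $F_{c,b,\xi}$ over all real $\omega$ is $1-c(b)\xi$. It is attained at a vector of signs.*

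*Proof.* Define sign vectors by $\bar u^0=c$, $\bar z^0=1$, and

$$
\bar u^j(v)=\bar u^{j-1}(v+b_je_j),\qquad \bar z^l(v)=\bar z^{l-1}(v)\,\bar u^r(t_lv).
$$

Then $\bar u^r(v)=c(v+b)$, and (14) gives $\bar z^{q-1}\equiv c(b)$. The function $\psi$ vanishes on sign triples with product $1$. The objective at this point is therefore $|c(b)-\xi|=1-c(b)\xi$.

For arbitrary $\omega$, put $a_j=\operatorname{av}(1-\bar u^ju^j)$ and $d_l=\operatorname{av}(1-\bar z^lz^l)$. Translations permute $V$, so

$$
a_j\le a_{j-1}+\operatorname{av}\big|u^j(v)-u^{j-1}(v+b_je_j)\big|.
$$

Hence the square bracket in $F$ is at least $a_r$.

In the definition of $\psi$, retain only $\epsilon=(\bar z^{l-1}(v),\bar u^r(t_lv),-\bar z^l(v))$ and drop the positive part. Multiplication by $t_l$ permutes $V$, so the $l$th averaged $\psi$ term is at least $d_l-d_{l-1}-a_r$. Summing and using $d_0=0$ gives

$$
F_{c,b,\xi}(\omega)\ge\operatorname{av}\big(1-c(b)z^{q-1}+|z^{q-1}-\xi|\big)\ge1-c(b)\xi.\qquad ∎
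$$

### D.3 Proof of Theorem 4

Choose the smallest $r\ge2$ with $(s-1)s/(2r)^r\ge2T$. Then $r=O(\sqrt{\log T})$ and

$$
s\le\sqrt T\exp\big(C\sqrt{\log T}\,\log\log T\big). \tag{15}
$$

Fix a set $\mathcal I\subset[s-1]\times I$ of size $2T$. For each $\sigma\in\{\pm1\}^{\mathcal I}$, choose codewords $c_1,\dots,c_{s-1}$ with $c_a(b)=\sigma_{ab}$ for all $(a,b)\in\mathcal I$.

*A common list of terms.* Apart from constants and its linear term, $F_{c,b,\xi}$ is a sum of terms

$$
\alpha_e|\langle g_e,\omega\rangle-y_e|,\qquad \alpha_e>0,\quad\|g_e\|\le2,\quad|y_e|\le2.
$$

Form one list of these terms, including the translation terms for all $q$ possible values of each $b_j$. The pairs $(\alpha_e,g_e)$ then do not depend on $c$, $b$, or $\xi$. The pair $(b,\xi)$ determines which terms are active and the values $y_e$. The total weight is

$$
\alpha=\sum_e\alpha_e=(q-1)rq+2(q-1)+1\in[q,q^3].
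$$

*Inputs and representations.* Create an input of $Q$-mass $\alpha_e/(2\alpha)$ for each term $e$, and set $h_\sigma(e)=g_e/2$. Spread the remaining mass $1/2$ uniformly over $\{\pm1\}^{s-1}$. At a cube point $x$, let $h_\sigma(x)$ vanish outside the $u^0$ block. In that block, its coordinate at $v\in V$ is

$$
s^{-1/2}\operatorname{sign}\sum_{a=1}^{s-1}x_ac_a(v).
$$

All features have norm at most one. Let $\mathcal H=\{h_\sigma\}$.

*Tasks.* Put $\theta=(2qs)^{-1/2}$ and $\zeta=(q-1)/(2\alpha\beta_{s-1}\sqrt s)$. By (11), $\zeta\le1$. For $(a,b)\in\mathcal I$ and $\xi\in\{\pm1\}$, task $\mu_{a,b,\xi}$ has marginal $Q$ and the following labels.

- At an active input $e$, the label is $\theta y_e/2$.
- At an inactive input, the label is a uniform sign.
- At a cube point $x$, the label is a sign with mean $\zeta x_a$.

These tasks do not depend on $\sigma$.

*Risk of a head.* Write a head in the unit ball as $w=\theta\omega$, and put $\gamma=\theta/(4\alpha)$. An active input contributes $\gamma\alpha_e|\langle g_e,\omega\rangle-y_e|$ to the risk. For sign labels and $|t|\le1$, we have $|y-t|=1-yt$. Inactive inputs therefore contribute constants. By (11), the cube contributes

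$$
\frac12-\frac12\zeta\theta\beta_{s-1}\sqrt s\,\operatorname{av}(c_au^0)=\frac12-\gamma(q-1)\operatorname{av}(c_au^0).
$$

The risk is thus $\kappa_{a,b,\xi}+\gamma F_{c_a,b,\xi}(\omega)$, where $\kappa_{a,b,\xi}$ depends on neither $\sigma$ nor $w$. Every sign vector $\omega$ is feasible, since $\theta^2(r+q)s\le1$. Lemma D.1 gives

$$
L(h_\sigma,\mu_{a,b,\xi})=\kappa_{a,b,\xi}+\gamma(1-\sigma_{ab}\xi).
$$

*The hard environment.* Draw $\sigma$ uniformly, and let $\eta_\sigma$ be uniform on the $2T$ tasks $\mu_{a,b,\sigma_{ab}}$. Then $h_\sigma$ is optimal in $\mathcal H$. The excess risk of $h_{\widehat\sigma}$ is $2\gamma$ times the fraction of coordinates on which $\widehat\sigma$ and $\sigma$ differ.

The source tasks reveal at most $T$ coordinates. Each remaining coordinate is guessed incorrectly with probability $1/2$. The expected excess risk, averaged over $\sigma$, is therefore at least

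$$
\frac\gamma2\ge\frac1{8q^3\sqrt{2qs}}.
$$

Some fixed $\sigma$ attains at least this value. Equation (15) and $q=e^{O(\sqrt{\log T})}$ complete the proof. ∎
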